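# Hybrid Feedback Reduces Adversarial Reinforcement Learning to Offline Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic Markov Decision Processes (MDPs) with unknown transitions and arbitrary losses fixed in advance. Each episode reveals one trajectory of the learner and one of a fixed behavior policy. We give a polynomial-time black-box reduction from this problem to stochastic offline reinforcement learning (RL). The offline learner must output policies from a finite class. It must also compete with a covered comparator for every bounded reward, whenever the behavior policy has weight at least one half in its data. If its error on $n$ samples is of order $n^{-1/2}$ with sub-Gaussian tails, the regret over $T$ episodes is $O(T^{7/8})$, and the reduction adds no dependence on the numbers of states and actions. The exponent $7/8$ is optimal among black-box reductions with polynomial total query size, when the offline learner may change between calls. In the same model, off-policy feedback alone forces regret $\Omega(T/\log^2 T)$.

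## 1. Introduction

RL has two largely separate theories of learning under difficult conditions. *Offline* RL assumes a stationary environment and learns from another policy's data, competing with the policies that the data cover. *Adversarial* RL lets the losses change arbitrarily, and its algorithms are built around a particular structure, such as a small state space or linear losses.

Cheng, Zhou and Ji (2026) connect the two through *hybrid feedback*: in every episode the learner sees its own trajectory and that of a behavior policy. They observe that stochastic designs rely on stationarity, so they build new algorithms for tabular MDPs. Their regret is roughly the smaller of an on-policy bound and an off-policy bound. They leave large state spaces open.

Their work raises two questions. Must offline RL be redesigned, model by model, once losses are adversarial? And can the two kinds of feedback achieve together something that neither achieves alone? Our contributions are as follows.

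- **A general reduction.** Take an offline learner that has a finite output class and handles arbitrary bounded rewards under single-policy coverage (Definition 1). Without modifying it, we obtain $O(T^{7/8})$ regret against oblivious losses (Theorem 1). A guarantee at a single, sufficiently high confidence level already gives a polynomial reduction (Theorem 2). The reduction estimates no transition, value function or density ratio. It only relabels observed transitions.

- **A matching lower bound.** In a black-box model where the offline learner may vary between calls, every polynomial-size reduction has regret $\widetilde\Omega(T^{7/8})$, already for bandits (Theorem 3).

- **Both kinds of feedback are needed.** In that model, off-policy feedback alone gives almost linear regret. On-policy feedback with no access to the behavior policy gives linear regret (Remark 5).

| Setup | Off-Policy | Hybrid |
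|---|---|---|
| Tabular MDP, upper bound (Cheng et al., 2026) | $H\mathcal C\sqrt{SAT}$ | $\sqrt T\min\{H^3S^2A,\ H\sqrt{SA\mathcal C}+\mathcal C+H^{3/2}\sqrt{S\mathcal C}\}$ |
| Any MDP with a $(\Gamma,d)$-accurate learner, $\Gamma\ge C$, upper bound (**Theorem 1**) | none | $H(\Gamma^2d)^{1/8}T^{7/8}$ |
| Black-box reductions, lower bound (**Theorem 3**) | $T$ | $T^{7/8}$ |

*Table 1.* Expected regret, without constants and logarithms. Here $S,A,H$ are the numbers of states, actions and steps, and $\mathcal C,C$ are the coverage measures of Section 3.1. The tabular bounds are better when $T$ is large relative to $S$ and $A$.

## 2. Related Work

**Adversarial RL.** With on-policy feedback, the tabular problem of Jin et al. (2020) is now solved up to logarithms (Li & Tsuchiya, 2026; Zhang, 2026). Efficient $\sqrt T$ regret is known for linear MDPs (Liu et al., 2026). Liu et al. (2025) treat general transition structures with linear losses. Gabbianelli et al. (2023) introduced off-policy feedback for adversarial bandits, and Bacchiocchi et al. (2024) extended it to tabular MDPs.

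**Offline and Hybrid RL.** Single-policy guarantees with function approximation are well developed for stationary rewards (e.g., Xie et al., 2021), as is hybrid RL (Song et al., 2023). The closest reduction is that of Amortila et al. (2024), from *stochastic* hybrid RL to offline RL. We know of no earlier reduction to offline RL that handles arbitrary adversarial losses.

**Oracle-Based Online Learning.** Optimization oracles do not make online learning efficient in general (Hazan & Koren, 2016). Online Frank–Wolfe (Hazan & Kale, 2012) and reductions to approximation algorithms (Kakade et al., 2009; Hazan et al., 2018) need the oracle's answers as explicit vectors. Wu et al. (2024) handle i.i.d. features and adversarial labels using an empirical risk minimizer. Our oracle has only a statistical guarantee, and its answers can only be sampled.

**Borrowed Ideas.** Labeling transitions by their origin comes from imitation learning (Ho & Ermon, 2016), especially SQIL (Reddy et al., 2020). Our update combines this idea with reward weighting (Peters & Schaal, 2007) and conservative mixing (Kakade & Langford, 2002). The lower bound uses multi-scale losses in the spirit of Dekel et al. (2014), and orthogonal oracle answers as in Frank–Wolfe lower bounds (Jaggi, 2013).

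## 3. Markov Decision Processes

### 3.1. Preliminaries of Adversarial MDPs and Offline Learners

**Interaction Protocol.** The MDP has horizon $H$, a fixed initial state and an unknown transition function $P$. The spaces $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. Write $\mathcal Z=[H]\times\mathcal S\times\mathcal A$. The losses $\ell_1,\dots,\ell_T:\mathcal Z\to[0,1]$ are fixed before the interaction.

In episode $t$ the learner executes a policy $\pi_t$. It observes the resulting trajectory and an independent trajectory of a fixed behavior policy $\pi^{\rm B}$, both with their losses under $\ell_t$. The reduction need not know $\pi^{\rm B}$.

**Regret.** Let $x^\pi$ be the occupancy measure of $\pi$ divided by $H$, so that $x^\pi$ is a distribution on $\mathcal Z$. Put $\mu=x^{\pi^{\rm B}}$ and $x^{\rm C}=x^{\pi^{\rm C}}$ for a comparator $\pi^{\rm C}$. Then
$$\mathbb E[R(\pi^{\rm C})]=H\,\mathbb E\sum_{t=1}^T\langle x^{\pi_t}-x^{\rm C},\ell_t\rangle .$$

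**Coverage.** We use $C=\sum_z x^{\rm C}(z)^2/\mu(z)\ge1$ and assume that it is finite. It is at most the largest density ratio $\max_z x^{\rm C}(z)/\mu(z)$. That ratio is in turn at most the coverage ratio $\mathcal C=\sum_z x^{\rm C}(z)/\mu(z)$ of Cheng et al.

**Offline Learners.** Let $\Pi$ be a finite policy class, which need not contain $\pi^{\rm C}$. A *logging mixture* is a distribution $\lambda$ on $\Pi\cup\{\pi^{\rm B}\}$ with $\lambda(\pi^{\rm B})\ge1/2$.

For a reward $r:\mathcal Z\to[0,1]$, let $\mathbb P_{\lambda,r}$ be the law of $n$ independent tuples $(z,s',y)$. Here $z\sim\sum_\pi\lambda(\pi)x^\pi$ and, independently given $z$, $s'\sim P(\cdot\mid z)$ and $y\sim{\rm Ber}(r(z))$. An *offline learner* maps $\lambda$ and such a dataset to a policy $\widehat\pi\in\Pi$. It may be randomized and may ignore $\lambda$.

**Definition 1.** Let $d\ge\max\{1,\log|\Pi|\}$. An offline learner is *$(\Gamma,d)$-accurate for $\pi^{\rm C}$* if, for all $n,\lambda,r$ and all $u\ge0$,
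$$\mathbb P_{\lambda,r}\Big(\langle x^{\rm C}-x^{\widehat\pi},r\rangle>\sqrt{\Gamma(d+u)/n}\Big)\le e^{-u}.$$

Typically $\Gamma$ depends on the coverage of $\pi^{\rm C}$, and $d$ is the logarithm of a class size. No other policy has to be covered.

### 3.2. Challenge and Insights

Calling the offline learner on all past data amounts to following the leader, which can have linear regret. The usual remedy is to regularize the occupancy measure. Here the regularizer cannot be evaluated, because $x^{\widehat\pi}$ is an unknown distribution on a set that may be far larger than $T$.

**Regularization by Labels.** An offline learner needs only samples of its reward. Suppose we pool samples from distributions $\sigma$ and $\nu$ and label each by its origin. The label then has conditional mean $\sigma/(\sigma+\nu)$, although nobody computes this function.

We take $\nu$ to be the current data distribution and $\sigma$ to be a replay buffer, and we lower the replay labels slightly according to their losses. The offline learner then performs an approximate Frank–Wolfe step on an entropy-regularized objective. Off-policy samples keep the comparator covered. On-policy samples tell the offline learner where the current policy goes.

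**Accuracy Implies Pessimism.** A Frank–Wolfe analysis needs smoothness, which fails if the returned policy is poorly covered. A change of measure overcomes this (Lemma 2). The output of an accurate learner remains good under a perturbed reward, even one chosen to penalize that very output.

### 3.3. Design and Main Results

**Algorithm 1: Replay Relabeling**

**Input:** an offline learner, a sample size $n$, and rates $\eta,\gamma\in(0,1/2]$.

**Define:** block $0$ has $4n\lceil1/\gamma\rceil$ episodes, and each later block has $4n$. The replay weights are $\alpha_{k,0}=(1+\gamma)^{-k}$ and $\alpha_{k,j}=\gamma(1+\gamma)^{-(k-j+1)}$ for $1\le j\le k$. They sum to one over $j$.

**Initialization:** $p_0=p_1$ is a point mass on any policy in $\Pi$.

**For** $k=0,1,2,\dots$, until $T$ episodes have passed:

1. In each episode $t$ of block $k$, execute $\pi_t\sim p_k$. Choose one of the two observed trajectories and one step uniformly at random. Store that step as a record $(z,s',\ell_t(z))$. If $k=0$, skip Steps 2 and 3.
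2. Build a dataset from $n$ draws. For each draw, toss a fair coin to choose between:
   - *Replay.* Draw $j\sim\alpha_{k,\cdot}$. Remove a uniformly random remaining record $(z,s',\ell)$ from block $j$, and label it $y\sim{\rm Ber}(3/4-\eta\ell/4)$.
   - *Current.* Remove a uniformly random remaining record from block $k$, and label it $y\sim{\rm Ber}(1/4)$.
3. Call the learner on the tuples $(z,s',y)$, with $\lambda_k=\frac12\delta_{\pi^{\rm B}}+\frac14p_k+\frac14\sum_j\alpha_{k,j}p_j$. Given its answer $\widehat\pi_k$, set $p_{k+1}=(1-\gamma)p_k+\gamma\delta_{\widehat\pi_k}$.

If more than half of a block's records are ever requested, stop updating.

Apart from the calls, the algorithm runs in time polynomial in $T$ and $H$. Each record is submitted at most once.

**Theorem 1.** *Let $n\ge6\log T$, and let the offline learner be $(\Gamma,d)$-accurate for $\pi^{\rm C}$. With hybrid feedback, Algorithm 1 satisfies*
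$$\mathbb E[R(\pi^{\rm C})]=O\!\left(H\left[\frac{n\log(2C)}{\gamma\eta}+\eta T+\frac T\eta\Big(\gamma(C+\Gamma)+\sqrt{\Gamma d/n}\Big)\right]\right).\tag{1}$$
*If $\Gamma\ge C$, a suitable choice of $n,\eta,\gamma$ gives*
$$\mathbb E[R(\pi^{\rm C})]=O\Big(H\big(\Gamma^2d\log(2\Gamma)\big)^{1/8}\,T^{7/8}\Big).\tag{2}$$

*Remark 1 (Universal Tuning).* The choice $\eta=T^{-1/8}$, $\gamma=T^{-1/4}$, $n=\lceil\sqrt T\rceil$ needs no knowledge of the comparator. It gives $O\big(H(C+\Gamma+\sqrt{\Gamma d})T^{7/8}\big)$ against every comparator simultaneously, each with its own $C$ and $\Gamma$.

Many offline guarantees have slower rates, or hold only at a confidence level given to the algorithm. These also suffice.

**Theorem 2.** *Let $\varepsilon\in(0,1/4]$ and $n\ge\max\{C/\varepsilon,6\log T\}$. Suppose that at sample size $n$, for all $\lambda$ and $r$,*
$$\mathbb P_{\lambda,r}\big(\langle x^{\rm C}-x^{\widehat\pi},r\rangle>\varepsilon\big)\le(\varepsilon/|\Pi|)^2 .$$
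*Then Algorithm 1 with $\eta=\sqrt\varepsilon$ and $\gamma=1/n$ satisfies*
$$\mathbb E[R(\pi^{\rm C})]=O\big(H\sqrt\varepsilon\,T+Hn^2\log(2C)/\sqrt\varepsilon\big).$$

Thus, if the offline learner's sample size and running time are polynomial in $1/\varepsilon$ and $\log(1/\delta)$, average regret $O(H\sqrt\varepsilon)$ is reached in polynomial time. Both theorems are proved in Appendix A.

The next result shows that Definition 1 can be met with no dependence on $|\mathcal S|$ or $|\mathcal A|$. Its proof is in Appendix C.

**Proposition 1.** *Suppose that $\pi^{\rm B}$ is known, that it and the policies in $\Pi$ are Markov, and that $P$ lies in a known finite class $\mathcal P$. Given $\bar C\ge1$, there is a learner that is $(O(\bar C^2H^4),d)$-accurate, with $d=\log(e|\mathcal P||\Pi|)$, for every $\pi^{\rm C}\in\Pi$ with $x^{\rm C}\le\bar C\mu$. With this learner, Algorithm 1 has regret $\widetilde O(H^2\bar C^{1/2}d^{1/8}T^{7/8})$ against these comparators.*

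*Remark 2 (Arbitrary Rewards).* The simulated rewards involve ratios of occupancies. This is why the offline learner must handle every bounded reward. Guarantees that assume a realizable reward class do not meet this requirement.

## 4. Multi-Armed Bandits

We now show that the exponent in Theorem 1 and the use of on-policy feedback are both forced. This already happens for Multi-Armed Bandits (MABs), where $H=1$ and there is one state.

### 4.1. Preliminaries of Black-Box Reductions

**Reductions.** Between episodes, a *black-box reduction* may submit any nonempty dataset, real or fabricated. It attaches any claimed logging mixture of $\pi^{\rm B}$ and previously returned policies, and it receives an opaque handle to a policy. In each episode it executes $\pi^{\rm B}$ or a returned policy. It learns about these policies only through their trajectories. Its *budget* $W$ bounds the total number of submitted tuples.

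**Routines.** A *$(\Gamma,d)$-accurate routine* answers each call using some $(\Gamma,d)$-accurate learner with the same class $\Pi$. The choice of learner may depend on the episode index and on earlier calls. The routine is *memoryless* if the choice depends only on the episode index.

Algorithm 1 is a black-box reduction with $W\le T$, since it can obtain its initial policy from a dummy call. Theorem 1 holds for every accurate routine, with the same proof.

### 4.2. Main Results

**Theorem 3.** *There is a constant $c>0$ with the following property. Fix $T\ge2$ and a black-box reduction with budget $W$. For each statement below, there are an MAB with oblivious losses, a comparator with $x^{\rm C}\le\frac32\mu$, and a $(37,O(\log(TW)))$-accurate routine for which the statement holds.*

*(a) With hybrid feedback, $\mathbb E[R(\pi^{\rm C})]\ge cT^{7/8}/\log^2T$.*

*(b) With hybrid feedback and a memoryless routine, $\mathbb E[R(\pi^{\rm C})]\ge cT^{5/6}/\log^2T$.*

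*(c) With off-policy feedback only and a memoryless routine, $\mathbb E[R(\pi^{\rm C})]\ge cT/\log^2T$.*

For polynomial budgets, Theorems 1 and 3(a) match up to logarithmic factors. The proof is in Appendix B.

*Remark 3 (Origin of the Exponent).* To force average regret about $\varepsilon$, the instance has $\varepsilon^{-2}$ phases, and each phase makes all earlier answers obsolete. Within a phase, the routine hides a defect in its first $\varepsilon^{-2}$ answers to large datasets. It also hides a defect in every answer to a dataset of size at most $\varepsilon^{-4}$. The product of these three numbers is $\varepsilon^{-8}$.

*Remark 4 (Scope).* Theorem 3 concerns reductions. An algorithm that exploits the structure of a particular MDP class or offline learner can do better, as Table 1 shows.

*Remark 5 (On-Policy Feedback Alone).* Consider $2T$ arms, one with loss $0$ and the rest with loss $1$. Let $\pi^{\rm B}=\pi^{\rm C}$ play the good arm. Choosing the best empirical mean among arms that make up at least a quarter of the data is $(O(1),O(\log T))$-accurate, by Hoeffding's inequality. This learner does not depend on which arm is good. An algorithm that can neither observe nor execute $\pi^{\rm B}$ has expected regret at least $T/2$ when the good arm is uniformly random.

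## 5. Conclusion

Under hybrid feedback and oblivious losses, an offline learner that satisfies Definition 1 can be used unchanged. The resulting regret exponent $7/8$ is optimal in the black-box model of Section 4, where off-policy feedback alone gives almost linear regret.

Several questions remain:

- Can reusing data attain $T^{5/6}$ for memoryless routines, or less for a single fixed learner?
- Does the reduction extend to adaptive adversaries, or to infinite output classes?
- Can the exponent $7/8$ be attained under the weaker assumption of Theorem 2?

## A. MDP (Upper Bounds)

### A.1. Notation

For a distribution $m$, write $\|f\|_m^2=\sum_z m(z)f(z)^2$. For nonnegative measures, let ${\rm KL}(a\|b)=\sum_z(a\log(a/b)-a+b)$. This function is nonnegative and jointly convex. Products and ratios of functions are pointwise, with $0/0=0$.

Let $x_k=\sum_\pi p_k(\pi)x^\pi$, and let $\bar\ell_k$ be the average loss function in block $k$. A record of block $k$ has $z\sim\nu_k:=(x_k+\mu)/2$. Define
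$$\sigma_k=\sum_{j=0}^k\alpha_{k,j}\nu_j,\qquad \tau_k=\sum_{j=0}^k\alpha_{k,j}\nu_j(1-\eta\bar\ell_j),$$
$$\rho_k=\frac{\sigma_k+\tau_k}2,\qquad m_k=\frac{\sigma_k+\nu_k}2,\qquad g_k=\frac{\rho_k}{m_k},\qquad r_k=\frac{1+g_k}4 .$$
Then $m_k$ is the occupancy of $\lambda_k$, and $(1-\eta)\sigma_k\le\tau_k\le\sigma_k$. The support of $\sigma_k$ contains those of $\nu_k$ and $x^{\rm C}$.

For each possible answer $\pi\in\Pi$, define
$$m_k^\pi=m_k+\tfrac\gamma4(x^\pi-x_k),\qquad g_k^\pi=\frac{\rho_k}{m_k^\pi},$$
$$\Delta_k^\pi=\langle x^{\rm C}-x^\pi,g_k^\pi\rangle,\qquad \xi_k^\pi=\|g_k^\pi-g_k\|_{m_k}.$$
Since $m_k,m_k^\pi\ge\sigma_k/2$, both $g_k$ and $g_k^\pi$ take values in $[0,2]$. For $\pi=\widehat\pi_k$, denote these four quantities by $m_k^+,g_k^+,\Delta_k,\xi_k$. Note that $m_k^+=(\sigma_k+\nu_{k+1})/2$. We use this formula to define $m_0^+$.

**Removing the Stopping Rule.** We analyze a process that never stops updating. Once half of a block has been used, this process answers each further request with a newly generated record for a uniformly random episode of that block.

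We have $\sum_{k\ge j}\alpha_{k,j}\le1$ for $j\ge1$, and $\sum_{k\ge1}\alpha_{k,0}\le1/\gamma$. So the number of requests to a block is a sum of independent indicators whose mean is at most a quarter of the block's size. By a Chernoff bound, the two processes differ with probability at most $Te^{-n/3}\le1/T$. Their expected regrets differ by at most $2H$.

Let $\mathcal H_k$ be the history of all draws, labels and calls before dataset $k$ is built. It determines the learner used at call $k$, and all the quantities above other than those involving $\widehat\pi_k$.

### A.2. The Datasets Are Nearly I.I.D.

**Lemma 1.** *Let $Q_k$ be the law of dataset $k$ given $\mathcal H_k$. Then $\mathbb E\,{\rm KL}(Q_k\|\mathbb P_{\lambda_k,r_k})\le\eta^2$.*

*Proof.* Consider one draw, and condition on all earlier draws and calls. A record influences no update or call before it is drawn. Hence the remaining records of block $j$ still have $z\sim\nu_j$ and $s'\sim P(\cdot\mid z)$.

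Let $\tilde\ell_j$ be the average loss function over the remaining episodes of block $j$. If half of that block has been used, put $\tilde\ell_j=\bar\ell_j$. The next tuple has $z\sim m_k$ and $s'\sim P(\cdot\mid z)$. Given $(z,s')$, its label has mean $\tilde r(z)$, where
$$m_k\tilde r=\tfrac18\Big(\nu_k+\sum_j\alpha_{k,j}\nu_j(3-\eta\tilde\ell_j)\Big).$$
Replacing each $\tilde\ell_j$ by $\bar\ell_j$ turns the right side into $\frac18(\nu_k+2\sigma_k+\tau_k)=m_kr_k$. By Cauchy–Schwarz and $\sigma_k\le2m_k$,
$$\|\tilde r-r_k\|_{m_k}^2\le\frac{\eta^2}{32}\sum_j\alpha_{k,j}\|\tilde\ell_j-\bar\ell_j\|_{\nu_j}^2 .$$

The removal order in block $j$ is a uniform permutation, independent of $\nu_j$ and of the number of requests. So $\tilde\ell_j(z)$ either equals $\bar\ell_j(z)$ or is the mean of at least $2n$ values in $[0,1]$ sampled without replacement. This gives $\mathbb E\|\tilde\ell_j-\bar\ell_j\|_{\nu_j}^2\le1/(8n)$.

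For $b\in[1/4,3/4]$,
$${\rm KL}({\rm Ber}(a)\|{\rm Ber}(b))\le\chi^2({\rm Ber}(a)\|{\rm Ber}(b))\le\tfrac{16}3(a-b)^2.\tag{3}$$
Each draw therefore contributes at most $\eta^2/(48n)$ in expectation. The chain rule and convexity of KL complete the proof. ∎

### A.3. Accuracy Implies Pessimism

**Lemma 2.** *Under the assumptions of Theorem 1,*
$$\mathbb E[\gamma\Delta_k-\xi_k^2/4]\le8\gamma\sqrt{\Gamma d/n}+6\gamma^2\Gamma .$$
*Under those of Theorem 2, $\mathbb E\Delta_k\le12\varepsilon+4\eta^2$.*

*Proof.* Condition on $\mathcal H_k$ and drop the index $k$. Put $r^\pi=(1+g^\pi)/4$. Under this reward, the suboptimality of $\pi$ is $\Delta^\pi/4$.

Let $a(\pi)$ and $b(\pi)$ be the probabilities that the learner returns $\pi$ under $\mathbb P_{\lambda,r}$ and $\mathbb P_{\lambda,r^\pi}$, respectively. By (3), the $\chi^2$ divergence between single tuples from these laws is at most $(\xi^\pi)^2/3$. Cauchy–Schwarz gives
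$$a(\pi)^2\le b(\pi)\exp\big(n(\xi^\pi)^2/3\big).\tag{4}$$

*First claim.* Write $(\cdot)_+$ for the positive part. Definition 1, applied to $r^\pi$, gives $b(\pi)\le\exp\big(d-n(\Delta^\pi)_+^2/(16\Gamma)\big)$. Together with (4),
$$\frac{n(\Delta^\pi)_+^2}{16\Gamma}\le d+\frac{n(\xi^\pi)^2}3+2\log\frac1{a(\pi)} .$$
Let $q$ be the actual conditional law of $\widehat\pi$. The sum $\sum_\pi q(\pi)\log(1/a(\pi))$ equals the entropy of $q$ plus ${\rm KL}(q\|a)$. By data processing and Lemma 1, its expectation is at most $d+\eta^2$. Hence
$$\mathbb E(\Delta)_+^2\le\frac{64\Gamma d}n+\frac{16\Gamma}3\mathbb E\xi^2,\qquad\text{so}\qquad \mathbb E\Delta\le8\sqrt{\frac{\Gamma d}n}+\sqrt{\frac{16\Gamma}3\,\mathbb E\xi^2}.$$
The claim follows from $uv-v^2/4\le u^2$, with $u=\gamma\sqrt{16\Gamma/3}$ and $v=\sqrt{\mathbb E\xi^2}$.

*Second claim.* For every $\pi$,
$$(\xi^\pi)^2\le2\sum_z m|g^\pi-g|=2\sum_z g^\pi|m-m^\pi|\le2\gamma=2/n .$$
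Let $E=\{\pi:\Delta^\pi>4\varepsilon\}$. For $\pi\in E$ we have $b(\pi)\le(\varepsilon/|\Pi|)^2$, so (4) yields $a(E)\le2\varepsilon$. Since $(\sqrt{q(E)}-\sqrt{a(E)})^2\le{\rm KL}(q\|a)$, we obtain $\mathbb E\,q(E)\le4\varepsilon+2\eta^2$. Finally, $\Delta\le2$ always holds, so $\mathbb E\Delta\le4\varepsilon+2(4\varepsilon+2\eta^2)$. ∎

### A.4. The Potential

Let $\nu^*=(x^{\rm C}+\mu)/2$ and
$$\Phi_k={\rm KL}(\nu^*\|\tau_k)+4\,{\rm KL}(\rho_k\|m_k^+).$$
The measure $\tau_k$ has mass at most one and satisfies $\tau_k\ge\mu/4$. By Jensen's inequality, the first divergence is at most $\log\big(4\sum_z(\nu^*)^2/\mu\big)=\log(C+3)$. The second is at most $1$, because $g\log g-g+1\le1$ on $[0,2]$. Thus
$$0\le\Phi_k\le\log(C+3)+4.\tag{5}$$

**Lemma 3.** *For every $k\ge1$, on every sample path,*
$$\frac{\gamma\eta}2\langle x_k-x^{\rm C},\bar\ell_k\rangle\le\Phi_{k-1}-\Phi_k+3\gamma\eta^2+6\gamma^2C+\gamma\Delta_k-\frac{\xi_k^2}4 .$$

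*Proof.* Drop the index $k$ and write $\ell=\bar\ell_k$.

*Step 1: the first divergence.* The replay weights give $\tau_{k-1}-\tau=\gamma(\tau-(1-\eta\ell)\nu)$. Using $\log a\le a-1$,
$${\rm KL}(\nu^*\|\tau)-{\rm KL}(\nu^*\|\tau_{k-1})\le\gamma\Big\langle\nu^*,1-\frac{(1-\eta\ell)\nu}\tau\Big\rangle+\gamma\sum_z\big((1-\eta\ell)\nu-\tau\big).\tag{6}$$

*Step 2: the buffer update.* Put $\beta=\gamma/(1+\gamma)$. Then
$$\rho=(1-\beta)\rho_{k-1}+\beta(1-\eta\ell/2)\nu,\qquad m=(1-\beta)m_{k-1}^++\beta\nu .$$
Joint convexity and $a\log a-a+1\le(a-1)^2$ give
$$4\,{\rm KL}(\rho\|m)\le4\,{\rm KL}(\rho_{k-1}\|m_{k-1}^+)+\gamma\eta^2.\tag{7}$$

*Step 3: the policy update.* Both $m$ and $m^+$ have mass one. Applying $\log a\le a-1-(\sqrt a-1)^2$ with $a=m/m^+$ yields
$${\rm KL}(\rho\|m^+)-{\rm KL}(\rho\|m)=\sum_z\rho\log\frac m{m^+}\le\langle m-m^+,g^+\rangle-\big\|\sqrt{g^+}-\sqrt g\big\|_m^2 .$$
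The last squared norm is at least $\xi^2/8$, since $g,g^+\le2$. Moreover,
$$4\langle m-m^+,g^+\rangle=\gamma\Delta+\gamma\langle x-x^{\rm C},g\rangle+\gamma\langle x-x^{\rm C},g^+-g\rangle .$$
From $x\le4m$ and $\mu\le2m$ we get $\sum_z(x-x^{\rm C})^2/m\le4+2C\le6C$. So the last term is at most $\gamma\sqrt{6C}\,\xi\le6\gamma^2C+\xi^2/4$. Also $\langle x-x^{\rm C},g\rangle=2\langle\nu-\nu^*,g-1\rangle$. Therefore
$$4\,{\rm KL}(\rho\|m^+)-4\,{\rm KL}(\rho\|m)\le2\gamma\langle\nu-\nu^*,g-1\rangle+\gamma\Delta+6\gamma^2C-\frac{\xi^2}4.\tag{8}$$

*Step 4: cancellation.* On the support of $\sigma$ we have $g-1=(\tau-\nu)/(\sigma+\nu)$. The right side of (6) and the first term on the right of (8) add up to $\gamma\langle\nu^*,U\rangle+\gamma\sum_zV$, where
$$U=1-\frac{(1-\eta\ell)\nu}\tau-2(g-1),\qquad V=(1-\eta\ell)\nu-\tau+2\nu(g-1).$$
For $V$, we have
$$V=-\eta\ell\nu+\frac{(\nu-\tau)(\sigma-\nu)}{\sigma+\nu}\le-\eta\ell\nu+\frac{(\sigma-\tau)^2}{4\sigma}\le-\eta\ell\nu+\frac{\eta^2\sigma}4 .$$
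For $U$, put $a=\nu/\tau\ge0$ and $b=\sigma/\tau\in[1,1+2\eta]$. Then
$$U-\eta\ell=(a-1)\Big(\eta\ell-\frac{a+b-2}{a+b}\Big).$$

- If $a\ge1$, this is at most $(a-1)\big(\eta-\frac{a-1}{a+1}\big)$. That expression is positive only when $a<3$. In that case it is at most $(a-1)\big(\eta-\frac{a-1}4\big)\le\eta^2$.
- If $a<1$, it is at most $(1-a)\big((b-1)-(1-a)\big)_+\le(b-1)^2/4\le\eta^2$.

Hence $\langle\nu^*,U\rangle+\sum_zV\le-\eta\langle\nu-\nu^*,\ell\rangle+\frac54\eta^2$. Add (6), (7) and (8), and use $\nu-\nu^*=(x-x^{\rm C})/2$. ∎

### A.5. Combining the Pieces

*Proof of Theorems 1 and 2.* The expected regret of a complete block $k\ge1$ is $4nH\,\mathbb E\langle x_k-x^{\rm C},\bar\ell_k\rangle$. There are at most $T/(4n)$ such blocks. Block $0$ and the last incomplete block contribute $O(Hn/\gamma)$. Summing Lemma 3 and using (5) gives
$$\mathbb E[R(\pi^{\rm C})]\le O\Big(H\Big[\frac{n\log(2C)}{\gamma\eta}+\eta T+\frac{\gamma CT}\eta\Big]\Big)+\frac{8nH}{\gamma\eta}\sum_k\mathbb E\Big[\gamma\Delta_k-\frac{\xi_k^2}4\Big].$$
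The first claim of Lemma 2 gives (1). The second claim, together with $\gamma C\le\varepsilon=\eta^2$, gives Theorem 2.

For (2), choose
$$\eta=\Big(\frac{\Gamma^2d\log(2\Gamma)}T\Big)^{1/8},\qquad\gamma=\frac{\eta^2}\Gamma,\qquad n=\Big\lceil\frac{\Gamma d}{\eta^4}\Big\rceil .$$
Every term in (1) is then $O(H\eta T)$. If $\eta>1/2$, the bound (2) is trivial. Otherwise $\Gamma\le\sqrt T$, so $n\ge\sqrt{T/\log(2\sqrt T)}$. This is at least $6\log T$ unless $T$ is below an absolute constant, in which case (2) is again trivial. ∎

## B. MAB (Lower Bounds)

We prove Theorem 3. Set $M=\lceil(4T)^{1/4}\rceil$ for part (a), $M=\lceil T^{1/3}\rceil$ for part (b), and $M=1$ for part (c).

### B.1. The Instance

**Time.** Let $L$ be the largest power of two with $ML\le T$, so that $ML\ge T/2$. Put $D=1+\log_2L$. Split the first $ML$ episodes into $M$ phases of length $L$, and let $j(t)$ be the phase of episode $t$. After episode $ML$, all losses are constant and the routine returns $\pi^{\rm C}$.

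Each phase carries its tree of dyadic intervals, and each episode lies in $D$ of them. Let $\mathcal F(t)$ be a partition of the episodes from $t$ to the end of its phase into at most $D$ dyadic intervals.

**Arms.** A *type* is a vector of signs with the following coordinates:

- $\psi_j$ for each $j\in[M]$;
- $\chi_I$ for each dyadic interval $I$;
- $e_{I,i}$ for each dyadic interval $I$ and each $i\in[M]$.

Take $N'$ copies of each type, giving $N$ *live* arms. Name them through a uniformly random injection into an action set of size $N^2$. The other arms are *dead* and have loss $1$.

The policy $\pi^{\rm B}$ is uniform on live arms, so all coordinates are independent uniform signs under $\mu$. We identify each policy with its density $w$ relative to $\mu$.

**Losses and Policies.** On live arms, $\ell_t=(1-f_t)/2$, where
$$f_t=\frac13\Big(\psi_{j(t)}+\frac1D\sum_{I\ni t}\Big[\chi_I+{\rm sgn}\Big(\sum_ie_{I,i}\Big)\Big]\Big).$$
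Let $F={\rm sgn}(\sum_j\psi_j)$ and $F_j=\mathbb E_\mu[F\mid\psi_1,\dots,\psi_j]$. The class $\Pi$ consists of the comparator $w^{\rm C}=1+F/4$ and the policies
$$w_t^{\rm clean}=1+\frac{F_{j(t)}}4,$$
$$w_t^{\rm small}=w_t^{\rm clean}-\frac1{4D\sqrt M}\sum_{I\in\mathcal F(t)}\chi_I,\qquad w_{t,i}^{\rm large}=w_t^{\rm clean}-\frac1{4D}\sum_{I\in\mathcal F(t)}e_{I,i}.$$
All these densities have mean one and values in $[1/2,3/2]$. Also $\log|\Pi|=O(\log T)$.

By Khintchine's inequality, $\mathbb E_\mu[F\psi_j]=\mathbb E|\sum_j\psi_j|/M\ge1/(2\sqrt M)$. The same bound holds for the correlation of $e_{I,i}$ with ${\rm sgn}(\sum_{i'}e_{I,i'})$. Computing $\mathbb E_\mu[wf_t]$ now gives two facts.

- **(F1)** Neither $\pi^{\rm B}$ nor any policy in $\Pi$ has smaller expected loss than $\pi^{\rm C}$ in any episode.
- **(F2)** In episode $t$, the following policies have regret at least $1/(48D^2\sqrt M)$: the behavior policy; every policy indexed by an earlier phase; and $w_s^{\rm small}$ and $w_{s,i}^{\rm large}$ for $s\le t$ in the same phase.

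For (F2), policies of the first two kinds are uncorrelated with $f_t$. For the third kind, exactly one interval of $\mathcal F(s)$ contains $t$.

### B.2. The Routine

Let $\iota=\log(10W)$. Consider a call made just before episode $t$, with $n$ tuples and a claimed mixture of density $w_\lambda$. If $n>W$, return $\pi^{\rm C}$. Otherwise proceed as follows.

1. Delete tuples whose arm is dead or has already appeared in this dataset. In part (a), also delete tuples whose arm was submitted in an earlier call.
2. In part (a), the call is *large* if more than $M^2$ tuples remain. All other calls, including every call in parts (b) and (c), are *small*.
3. Choose a candidate $w$. For a small call, take $w_t^{\rm small}$. For the $i$-th large call of the phase, take $w_{t,i}^{\rm large}$ if $i\le M$, and $w_t^{\rm clean}$ otherwise.
4. Over the remaining tuples, compute
$$Z=\sum(1-y)\frac{w(z)-w^{\rm C}(z)}{w_\lambda(z)} .$$
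If $Z>4\sqrt{n\iota}$, the test *fires* and the routine returns $\pi^{\rm C}$. Otherwise it returns $w$.

Each summand of $Z$ lies in $[-3/2,3/2]$. In parts (b) and (c), the routine is memoryless.

**Lemma 4.** *If $N\ge3e^2W^2$, the routine is $(37,d)$-accurate with $d=\max\{\iota+1,\log|\Pi|\}$.*

*Proof.* Fix the earlier calls, and draw $n\le W$ tuples from $\mathbb P_{\lambda,r}$. Put $v=u+1$.

At most two candidates are possible. For each of them, the sum $Z$ without deletions has mean $n\langle x^{\rm C}-x^w,r\rangle$. By Hoeffding's inequality, it falls more than $3\sqrt{nv}$ below its mean with probability at most $e^{-2v}$.

Each tuple is deleted with conditional probability at most $3W/N$. So at least $k$ tuples are deleted with probability at most $(3W^2/N)^k\le e^{-2k}$. Except with probability $e^{-2v}$, the number of deletions is therefore at most $\min\{v,n\}\le\sqrt{nv}$.

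Hence, except with probability $3e^{-2v}\le e^{-u}$, a returned candidate satisfies
$$n\langle x^{\rm C}-x^w,r\rangle\le4\sqrt{n\iota}+4.5\sqrt{nv}\le\sqrt{37n(d+u)}.$$
This is the bound in Definition 1. ∎

### B.3. The Test Does Not Fire

At most $2T$ arms are sampled and at most $W$ are submitted. As $N'\to\infty$, the interaction converges in total variation to an ideal one. In the ideal interaction, every sampled arm is new, its name is independent of its type, and every submitted arm that has not been observed is dead. Choose $N'$ so that the distance is at most $1/100$ and Lemma 4 applies.

**Lemma 5.** *In the ideal interaction, the probability that some test fires is at most $1/100$.*

*Proof.* It suffices to consider the run in which the candidate is always returned, since the two runs agree until the first firing.

Fix a call before episode $t$ and condition on the reduction's view. This fixes the dataset, the claimed mixture and the candidate. The view depends on an arm's type only through the single loss observed for that arm. Hence the types of distinct observed arms are conditionally independent. Each is distributed according to the policy that sampled it, conditioned on its observed loss.

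We bound the conditional mean of one summand of $Z$ by splitting $w-w^{\rm C}$ into its terms.

*The term $(F_{j(t)}-F)/4$.* The coordinates $\psi_j$ with $j>j(t)$ occur in no earlier loss and no earlier answer. They are therefore uniform given all other coordinates, and $w_\lambda$ does not depend on them. This term contributes zero.

*The terms $e_{I,i}$ of a large call.* Each $I\in\mathcal F(t)$ starts at episode $t$ or later, and the index $i$ is new in this phase. By the same argument, these terms contribute zero.

*The terms $\chi_I$ of a small call.* No earlier loss depends on $\chi_I$. Condition on all other coordinates. Write $w_\lambda=a-b\chi_I$, and write the arm's sampling density as $a'-b'\chi_I$. Here
$$a,a'\ge\tfrac12,\qquad b\ge0,\qquad0\le b'\le\frac1{4D\sqrt M}.$$
Moreover, $b'=0$ unless the arm was sampled on-policy in the current phase. For both values of $\chi_I$ we have $-\chi_I/(a-b\chi_I)\le-\chi_I/a$. Thus
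$$\mathbb E\Big[-\frac{\chi_I}{w_\lambda}\Big]\le\frac{b'}{aa'}\le\frac1{D\sqrt M}.$$
Multiply by $(1-y)/(4D\sqrt M)$ and sum over $I$. The summand has conditional mean at most $1/M$ for an on-policy arm of the current phase, and at most zero for any other arm.

For a small call, let $k$ be the number of remaining on-policy arms from the current phase. We claim that $k\le M^2$. In part (a), this follows from the definition of a small call. In part (b), $k\le L\le M^2$. In part (c), $k=0$.

So the conditional mean of $Z$ is at most $k/M\le\sqrt k\le\sqrt n$ for a small call, and it is zero for a large call. By Hoeffding's inequality, the test fires with probability at most $e^{-2\iota}$. A union bound over at most $W$ calls completes the proof. ∎

### B.4. Combining the Pieces

*Proof of Theorem 3.* In part (a) of the ideal interaction, at most $2T$ tuples survive deletion over all calls. So there are at most $2T/M^2\le M^2/2$ large calls, and at most $M/2$ phases contain more than $M$ of them. In parts (b) and (c), there are no large calls.

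Suppose that no test fires. Then, in at least $M/2$ phases, every policy available to the reduction is covered by (F2). By (F1), no episode has negative regret on any event. Lemma 5 and the choice of $N'$ now give
$$\mathbb E[R(\pi^{\rm C})]\ge0.98\cdot\frac{ML}2\cdot\frac1{48D^2\sqrt M}=\Omega\Big(\frac T{\sqrt M\log^2T}\Big).$$
This holds on average over the injection, and hence for some fixed injection. Substituting the three values of $M$ proves the theorem. ∎

## C. An Offline Learner for Model Classes

*Proof of Proposition 1.* The construction uses the recursive clipping of Huang et al. (2023).

**The Learner.** Let $\widehat P\in\mathcal P$ maximize the likelihood of the observed transitions. Let $m$ and $\widehat m$ be the normalized occupancies of $\lambda$ under $P$ and $\widehat P$.

For $\pi\in\Pi$, define $\tilde x^\pi$ layer by layer. Start from $\tilde x_1^\pi=\min\{x_1^\pi,2\bar C\widehat m_1\}$. Push each layer forward through $\widehat P$ and $\pi$, then take the pointwise minimum with $2\bar C\widehat m_{h+1}$. Put $w_\pi=\tilde x^\pi/\widehat m\in[0,2\bar C]$. Return a policy that maximizes $\frac1n\sum_iy_iw_\pi(z_i)$.

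**Model Error.** Let ${\rm err}(z)=\|P(\cdot\mid z)-\widehat P(\cdot\mid z)\|_1$ and $\zeta=\langle m,{\rm err}\rangle$. For a fixed $P'\in\mathcal P$, apply Markov's inequality to the square root of the likelihood ratio. It shows that $P'$ is at least as likely as $P$ with probability at most $\exp(-n\,\mathbb E_m\|P-P'\|_1^2/8)$. Hence, with probability at least $1-e^{-u}$,
$$\zeta\le\sqrt{8(\log|\mathcal P|+u)/n}.$$
Induction over layers, applied to each policy in $\lambda$, gives $\|\widehat m_h-m_h\|_1\le\zeta$. Therefore $\|\widehat m-m\|_1\le H\zeta$ and $\langle\widehat m,{\rm err}\rangle\le3H\zeta$.

**Clipping Error.** From layer $h$ to layer $h+1$, the excess $\|(\tilde x_h^\pi-x_h^\pi)_+\|_1$ grows by at most $2\bar C\langle\widehat m_h,{\rm err}\rangle$. Summing over layers gives, for every $\pi$,
$$\langle\tilde x^\pi,r\rangle\le\langle x^\pi,r\rangle+6\bar CH^2\zeta .$$
The comparator satisfies $x^{\rm C}\le2\bar Cm$. Its deficit $\|(x_h^{\rm C}-\tilde x_h^{\pi^{\rm C}})_+\|_1$ thus grows by at most $2\bar C\langle\widehat m_h,{\rm err}\rangle+2\bar C\zeta$ per layer. Hence
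$$\langle\tilde x^{\pi^{\rm C}},r\rangle\ge\langle x^{\rm C},r\rangle-8\bar CH^2\zeta .$$

**Sampling Error.** Apply Hoeffding's inequality with a union bound over $\mathcal P\times\Pi$. With probability at least $1-e^{-u}$, every empirical objective is within $O(\bar C\sqrt{(d+u)/n})$ of $\langle mw_\pi,r\rangle$. That quantity is within $2\bar CH\zeta$ of $\langle\tilde x^\pi,r\rangle$.

Combine these bounds and replace $u$ by $u+\log2$. The suboptimality is $O(\bar CH^2\sqrt{(d+u)/n})$ with probability at least $1-e^{-u}$. Since $C\le\bar C$, the regret bound follows from (2). ∎
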